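# A SLATER NORMAL FORM FOR TAME INFINITE SYSTEMS OF CONVEX POLYNOMIAL INEQUALITIES IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a system of inequalities on a Banach space *tame* if, at each point, the constraint value is a function of the index that is definable in a fixed o-minimal structure. For a consistent tame system of convex polynomial inequalities of bounded degree, we prove that the solution set has nonempty interior in its closed affine hull. On that hull, rescaling the constraints and adding their limits produces a Slater system with a compact index-set and Lipschitz data. No compactness, continuity in the index, or finite dimensionality of the space is assumed. For affine systems with an arbitrary index-set, we identify the exact combinatorial obstruction to the existence of relative interior points for all subsystems and closed affine sections. Applications to tame polynomial systems include a multiplier rule on the affine hull that needs no constraint qualification, a characterization of the basic constraint qualification, and restricted range approximation from infinite dimensional spaces.

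**Key words.** infinite system of convex inequalities, Slater condition, basic constraint qualification, relative interior, o-minimal structure, restricted range approximation

**AMS subject classifications.** Primary, 90C34; Secondary, 03C64, 46N10, 90C46, 41A29

## 1. Introduction

Throughout, \(X\) is a real Banach space, \(C\subseteq X\) is closed and convex, and \(g_i\) (\(i\in I\neq\emptyset\)) are continuous convex functions on \(X\). Our object is the system

\[
g_i(x)\le 0,\qquad i\in I. \tag{1.1}
\]

Write \(S\) for its solution set and put \(K:=C\cap S\). When \(K\ne\emptyset\), let \(V\) be the closed affine hull of \(K\). For \(x\in K\), put \(I(x):=\{i:g_i(x)=0\}\), and let \(N'(x)\) be the convex cone generated by \(0\) and the sets \(\partial g_i(x)\), \(i\in I(x)\). The *basic constraint qualification* (BCQ) at \(x\) relative to \(C\) is the normal cone formula

\[
N_K(x)=N_C(x)+N'(x). \tag{1.2}
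\]

Extending the finite dimensional theory of Li, Nahak, and Singer [19], Li and Ng [17, Corollary 3.7] derived (1.2) from three kinds of hypotheses:

- compactness of \(I\), with semicontinuous dependence on the index;
- a condition of Slater type;
- finiteness of \(\dim C\) or of \(I(x)\).

They also asked when the BCQ passes from the finite subsystems to the whole system. Their sufficient condition [17, Theorem 3.10] requires \(\dim C<\infty\). The coordinate functionals on the space of convergent sequences show what can go wrong otherwise [17, Example 3.2].

Later multiplier rules in infinite dimensions assume a closedness condition [18], a condition of Mangasarian–Fromovitz type [21], or a Slater condition [14]. The formulas of Caro, Correa, and Hantoute [5] avoid such assumptions, at the price of approximate subdifferentials and closure operations. In finite dimensions one can instead *repair* a system that has no Slater point. This is done through equality sets [1], facial reduction [3, 23], or immobile indices [16], and a noncompact semialgebraic index-set can often be compactified [13]. Repair is possible because a nonempty finite dimensional convex set has relative interior points. In a Banach space it may have none.

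We show that repair remains possible in every Banach space under an assumption that concerns one point \(x\) at a time. Call (1.1) *tame* if \(I\subseteq\mathbb R^d\) and each function \(i\mapsto g_i(x)\) is definable in a fixed o-minimal structure. The set \(I\) need not be closed or bounded, and the functions may jump, blow up, or vanish to infinite order. No uniformity in \(x\) is required.

Our main result, Theorem 3.3, concerns tame systems of convex polynomials of bounded degree, in particular tame affine systems. It states that if \(K\neq\emptyset\), then a single point \(\bar x\in K\) satisfies

\[
|g_i(x)|\le \kappa\,(1+\|x\|)^m\,|g_i(\bar x)|\qquad\text{for all } x\in V,\ i\in I, \tag{1.3}
\]

where \(m\) bounds the degree and \(\kappa\) is a constant. Moreover, the normalized constraints \(g_i/|g_i(\bar x)|\) on \(V\), together with their limits, form a Lipschitz family over a compact definable set. Thus compactness, continuity, and a Slater point can always be obtained on \(V\). For \(C=X\), the new system satisfies the BCQ at a point exactly when its active gradients span a finite dimensional space. This also yields a necessary and sufficient condition for the BCQ of the original system (Theorem 5.3).

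For affine systems with an arbitrary index-set we find the exact boundary of the phenomenon (Theorem 4.1). Exactly one of the following holds:

- On every closed affine subspace, every consistent subsystem has a solution set with nonempty relative interior.
- There is an infinite family of constraints each subset of which is exactly the set of its members violated by some point.

In the second case the system contains an infinite family that behaves like the coordinate functionals. So the mechanism of [17, Example 3.2] is the only obstruction.

The key step is Theorem 2.3, a finite domination principle for tame families on complete metric spaces. For functions analytic near a compact set, finiteness statements of this kind are traditionally obtained from Noetherian rings [12]. No such ring is available here. We use instead the fact that definable sets cannot cut out all subsets of an infinite set. Earlier work on tame constraint qualifications, such as [2], treats generic perturbations in finite dimensions. On the Banach space side, the closest results known to us concern infinite zero sets in closed subspaces of \(C[0,1]\) [9] and the compactness of bounded almost overtotal sequences [11].

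The results have three limitations. For general convex functions we obtain (1.3) only for \(x\in K\) (Theorem 3.1), and the interiority statement is then false. Tameness excludes spaces that contain all smooth functions, such as Sobolev spaces with pointwise constraints. Finally, the proofs do not give an algorithm for finding \(\bar x\).

Section 2 proves the domination principle, and sections 3 and 4 contain the main theorems. Section 5 treats optimality conditions, the BCQ, and error bounds. Section 6 deals with restricted range approximation in \(L^p\).

## 2. Preliminaries, tame families, and finite domination

The *relative interior* of a convex set means its interior in its closed affine hull. A collection of sets *shatters* a set \(A\) if every subset of \(A\) is the intersection of \(A\) with a member of the collection.

Fix an o-minimal structure on the real field. "Definable" refers to this structure, with parameters allowed. We use the following standard facts [6, 7].

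**(O1)** Definability is preserved by first-order constructions, including Boolean operations, images, closures, and suprema.

**(O2)** By cell decomposition, every definable subset of \(\mathbb R^{k+1}\) is a Boolean combination of sets
\[
D\times\mathbb R,\qquad D_f:=\{(s,y):y<f(s)\},\qquad D'_f:=\{(s,y):y\le f(s)\},
\]
with \(D\subseteq\mathbb R^k\) and \(f:\mathbb R^k\to\mathbb R\) definable.

**(O3)** Definable maps do not increase dimension. A definable subset of \(\mathbb R^N\) with interior points has dimension \(N\). If \(D\ne\emptyset\) is definable, then \(\dim(\overline D\setminus D)<\dim D\), where \(\dim\emptyset=-\infty\).

**Definition 2.1.** A family \(\{\varphi_i:i\in I\}\) of real functions on a set \(P\) is *tame* if \(I\) is a definable subset of some \(\mathbb R^d\) and \(i\mapsto\varphi_i(x)\) is definable for each \(x\in P\).

**Example 2.1.** Let \(X\) be a Banach space whose elements determine, linearly, definable functions on a definable set \(A\), with continuous point evaluations. Then the constraints \(l(t)\le x(t)\le u(t)\), \(t\in A\), form a tame affine system for any definable \(l,u\). Infinite dimensional instances include the following.

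(a) The set \(A\) is bounded and semialgebraic, and each function is real analytic near \(\overline A\) [7]. This covers Gaussian native spaces and Paley–Wiener spaces. It also covers harmonic extensions of \(L^2\) boundary data on a ball whose interior contains \(\overline A\).

(b) The same holds with a fixed quasianalytic Denjoy–Carleman class in place of the analytic class [22].

(c) Take \(X=\ell^1\), \(A=[1,\infty)\), and \(x(t)=\sum_kx_ke^{-\omega_kt}\), with arbitrary real exponents \(0\le\omega_1<\omega_2<\cdots\) [8, 25].

The exponential function can be adjoined to any of these structures [25].

The proof of the next lemma was suggested by fiber arguments for compact spaces in the style of [24].

**Lemma 2.2.** *For every sequence \((t_n)\) in \(\mathbb R^d\), some subset of \(\mathbb N\) is not of the form \(\{n:t_n\in D\}\) with \(D\) definable.*

*Proof.* Let \(\beta\mathbb N\) be the compact space of ultrafilters on \(\mathbb N\). No sequence of distinct points converges in \(\beta\mathbb N\) [10, section 3.6]. Let \(\pi_k\) be the projection onto the first \(k\) coordinates. For definable \(D\subseteq\mathbb R^k\), set
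\[
[D]:=\{\mathcal U\in\beta\mathbb N:\{n:\pi_k(t_n)\in D\}\in\mathcal U\}.
\]
This set is clopen, and \(D\mapsto[D]\) preserves Boolean operations.

We construct infinite closed sets \(Z_0\supseteq\dots\supseteq Z_d\) such that, for every definable \(D\subseteq\mathbb R^k\), the set \([D]\) either contains \(Z_k\) or misses it. Start with \(Z_0=\beta\mathbb N\), and suppose that \(Z_k\) is given, with \(k<d\).

For definable \(f,\tilde f:\mathbb R^k\to\mathbb R\), one of \([\{f<\tilde f\}]\), \([\{f=\tilde f\}]\), \([\{f>\tilde f\}]\) contains \(Z_k\). Hence the sets \([D_f]\cap Z_k\) and \([D'_f]\cap Z_k\), as \(f\) varies, form a chain \(\mathcal C\) under inclusion. Write \(\mathcal U\preceq\mathcal U'\) if every member of \(\mathcal C\) that contains \(\mathcal U'\) also contains \(\mathcal U\). This is a total preorder on \(Z_k\), so \(Z_k\) contains a monotone sequence \((\mathcal U_j)\) of distinct points. Each member of \(\mathcal C\) contains either finitely many or all but finitely many of its terms.

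Let \(Z_{k+1}\) be the set of cluster points of \((\mathcal U_j)\). It is a nonempty closed subset of \(Z_k\). If it were finite, some closed neighborhood of a cluster point would contain no other cluster point. The terms lying in that neighborhood would then converge, which is impossible. Thus \(Z_{k+1}\) is infinite.

Each member of \(\mathcal C\) is clopen in \(Z_k\), so it contains or misses \(Z_{k+1}\). The same holds for \([D\times\mathbb R]=[D]\). By (O2), \(Z_{k+1}\) has the required property.

Finally, take distinct \(\mathcal U,\mathcal U'\in Z_d\) and a set \(T\in\mathcal U\setminus\mathcal U'\). If \(T=\{n:t_n\in D\}\) with \(D\) definable, then \([D]\) contains \(\mathcal U\) but not \(\mathcal U'\), a contradiction. \(\square\)

We combine this lemma with a Cantor construction of the kind used in [4].

**Theorem 2.3.** *Let \(\{\varphi_i:i\in I\}\) be a tame family of continuous functions on a nonempty complete metric space \(P\), and let \(\nu:I\to[0,\infty)\) be any function. Suppose that for each nonempty open \(U\subseteq P\) there is \(c_U>0\) with*
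\[
\sup_U|\varphi_i|\ge c_U\,\nu(i)\qquad\text{for all } i\in I. \tag{2.1}
\]
*Then every dense subset of \(P\) contains a nonempty finite set \(F\) such that, for some \(\kappa>0\),*
\[
\nu(i)\le\kappa\max_{F}|\varphi_i|\qquad\text{for all } i\in I. \tag{2.2}
\]

*Proof.* Suppose that the conclusion fails for a dense set \(P_0\). Put
\[
\Delta_i(x,y):=|\varphi_i(x)|-|\varphi_i(y)|.
\]
We construct indices \(i_n\) and, for each finite binary word \(b\), a nonempty open box \(Q_b=U_b\times U'_b\subseteq P\times P\). The empty word receives \(P\times P\). For a word \(b\) of length \(n\ge1\) we require that

- \(Q_b\) has diameter at most \(2^{-n}\), and its closure lies in the box of the parent word;
- \(\Delta_{i_n}>0\) on \(Q_b\) if \(b\) ends in \(1\), and \(\Delta_{i_n}<0\) on \(Q_b\) if \(b\) ends in \(0\).

Assume that the boxes of level \(n\) are given. Let \(c\) be the least of the constants \(c_{U_b},c_{U'_b}\) at this level. Choose \(w_b\in U_b\cap P_0\) and \(w'_b\in U'_b\cap P_0\), and let \(F\) consist of all these points. Since (2.2) fails with \(\kappa=1/c\), some index \(i=i_{n+1}\) satisfies \(\max_F|\varphi_i|<c\,\nu(i)\).

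By (2.1), for every \(b\) there are \(x\in U_b\) and \(y\in U'_b\) with
\[
\Delta_i(x,w'_b)>0>\Delta_i(w_b,y).
\]
Small boxes around these two points serve as \(Q_{b1}\) and \(Q_{b0}\).

Now let \(T\subseteq\mathbb N\) be arbitrary. By completeness, the boxes along the branch given by the indicator of \(T\) have a common point \((x,y)\). The set \(D=\{i:\Delta_i(x,y)>0\}\) is definable, and \(T=\{n:i_n\in D\}\). This contradicts Lemma 2.2. \(\square\)

Fix \(m\ge1\) and a closed affine subspace \(Y\) of \(X\). Let \(\mathcal P_m(Y)\) consist of the continuous functions on \(Y\) that are polynomials of degree at most \(m\) on each finite dimensional affine subspace. Put
\[
\|p\|_Y:=\sup_{x\in Y}\frac{|p(x)|}{(1+\|x\|)^m}.
\]

Let \(U\) be the open ball of \(Y\) with center \(w\) and radius \(r\le1\). For \(x\in Y\), set
\[
\theta:=\frac r{1+\|x-w\|}\ \ge\ \frac{r}{(1+\|w\|)(1+\|x\|)}. \tag{2.3}
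\]
The points \(w+\tau\theta(x-w)\), \(0\le\tau\le1\), lie in \(U\). Lagrange interpolation in \(\tau\) gives \(|p(x)|\le\gamma\,\theta^{-m}\sup_U|p|\), with \(\gamma\) depending only on \(m\). Hence
\[
\|p\|_Y\le\gamma\,r^{-m}(1+\|w\|)^m\sup_U|p|. \tag{2.4}
\]
In particular \(\|p\|_Y\) is finite, and \(\mathcal P_m(Y)\) is a Banach space. Interpolation also gives constants \(c_j\), depending only on \(m\), such that
\[
\langle p'(x),v\rangle=\sum_{j=0}^mc_j\,p(x+jv),\qquad x\in Y,\ v\in Y-Y. \tag{2.5}
\]
Thus \(p\mapsto p'(x)\) is a bounded linear map into \((Y-Y)^*\), and the gradients at \(x\) of a tame family form a tame family.

Theorem 2.3 and (2.4) give the following.

**Corollary 2.4.** *Let \(\{p_i\}\subseteq\mathcal P_m(Y)\) be tame. Every dense subset of \(Y\) contains a nonempty finite set \(F\) such that \(\|p_i\|_Y\le\kappa\max_F|p_i|\) for some \(\kappa>0\) and all \(i\).*

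## 3. The Slater normal form

We begin with general convex functions. On each bounded part of \(K\), one feasible point attains a fixed fraction of the largest possible slack in all constraints at once.

**Theorem 3.1.** *Suppose that (1.1) is tame and \(K\ne\emptyset\). Then there are \(\bar x\in K\) and \(\kappa>0\) such that*
\[
|g_i(x)|\le\kappa(1+\|x\|)\,|g_i(\bar x)|\qquad\text{for all } x\in K,\ i\in I.
\]

*Proof.* The functions \(\varphi_i=-g_i\) are nonnegative and concave on \(K\). Put
\[
\nu(i):=\sup_{x\in K}\frac{\varphi_i(x)}{1+\|x\|}.
\]
This is finite because \(g_i\) has a continuous affine minorant. For \(w,x\in K\) and \(\theta\) as in (2.3), concavity gives \(\varphi_i(w+\theta(x-w))\ge\theta\varphi_i(x)\). Hence (2.1) holds on \(P=K\).

Let \(F\) be given by Theorem 2.3, and let \(\bar x\) be the average of its points. Then \(\max_F\varphi_i\le|F|\,\varphi_i(\bar x)\), and the assertion follows from (2.2). \(\square\)

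For polynomials the estimate extends to the closed affine hull. We shall repeatedly use the following consequence of convexity. If \(\bar x\in S\) and \(\lambda\ge0\), then
\[
g_i(y)\le\lambda|g_i(\bar x)|\ \text{ for all } i\quad\Longrightarrow\quad\bar x+\frac{y-\bar x}{1+\lambda}\in S. \tag{3.1}
\]

**Lemma 3.2.** *Suppose that \(g_i\in\mathcal P_m(X)\) for all \(i\). Let \(W\subseteq S\) be nonempty and convex, with closed affine hull \(Y\). Assume that \(\|g_i\|_Y\le\kappa_0\max_F|g_i|\) for all \(i\), where \(F\) is a finite subset of \(\operatorname{aff}W\). Then there are \(\bar x\in W\) and \(\kappa>0\) with*
\[
\|g_i\|_Y\le\kappa|g_i(\bar x)|\qquad\text{for all } i\in I. \tag{3.2}
\]
*Any \(\bar x\in W\) satisfying (3.2) is interior to \(S\cap Y\) in \(Y\).*

*Proof.* Choose \(y_1,\dots,y_n\in W\) whose affine hull contains \(F\). Let \(\Delta\) be their convex hull and \(\bar x\) their average. For \(y=\sum_j\theta_jy_j\in\Delta\), we have the convex combination
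\[
\bar x=\frac1n\,y+\sum_j\frac{1-\theta_j}{n}\,y_j .
\]
Since \(g_i\le0\) on \(\Delta\), it follows that \(|g_i(y)|\le n|g_i(\bar x)|\).

The supremum over \(\Delta\) is a norm on the finite dimensional space \(\mathcal P_m(\operatorname{aff}\Delta)\). So \(\max_F|g_i|\) is bounded by a fixed multiple of \(\sup_\Delta|g_i|\), which proves (3.2).

For the last assertion, apply (3.1) with \(\lambda=\kappa(2+\|\bar x\|)^m\) to all \(y\in Y\) with \(\|y-\bar x\|\le1\). \(\square\)

We call (1.1) a *tame polynomial system* if it is tame and all the convex functions \(g_i\) belong to \(\mathcal P_m(X)\) for one \(m\).

**Theorem 3.3.** *Let (1.1) be a tame polynomial system with \(K\neq\emptyset\). There is \(\bar x\in K\) such that, with \(e(i):=-g_i(\bar x)\) and \(I_+:=\{i:e(i)>0\}\), the following assertions hold.*

(i) *There is \(\kappa>0\) with \(\|g_i\|_V\le\kappa e(i)\) for all \(i\). The point \(\bar x\) is interior to \(S\cap V\) in \(V\), and*
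\[
C\cap V=\{x\in C:\text{there is }\lambda\ge0\text{ with } g_i(x)\le\lambda e(i)\text{ for all } i\}. \tag{3.3}
\]
*In particular, \(K\) has nonempty relative interior if \(C\) is a closed affine subspace.*

(ii) *There are a compact definable set \(J\subseteq\mathbb R^k\), a definable map \(\sigma:I_+\to J\) with dense image, and a tame family of convex functions \(h_s\in\mathcal P_m(V)\), \(s\in J\), such that*
\[
h_{\sigma(i)}=\frac{g_i|_V}{e(i)},\qquad\|h_s-h_{s'}\|_V\le\kappa'|s-s'|,\qquad h_s(\bar x)=-1 \tag{3.4}
\]
*for all \(i\in I_+\) and \(s,s'\in J\), with a constant \(\kappa'\). Moreover, \(\dim J\le\dim I\) and \(\dim(J\setminus\sigma(I_+))<\dim I\).*

(iii) *The set \(K\) consists of the points \(x\in C\cap V\) that solve*
\[
h_s(x)\le0,\qquad s\in J. \tag{3.5}
\]

*Proof.* (i) Apply Corollary 2.4 on \(V\) with the dense subset \(\operatorname{aff}K\), and then Lemma 3.2 with \(W=K\). This gives \(\bar x\), the estimate, and the interiority assertion.

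The estimate gives the inclusion "\(\subseteq\)" in (3.3). Conversely, let \(x\) belong to the right-hand side. By (3.1), \(\bar x+(x-\bar x)/(1+\lambda)\in K\), so \(x\in V\). If \(C\) is affine, then \(V\subseteq C\) and \(K=S\cap V\).

(ii) If \(I_+\) is empty, take \(J=\emptyset\). Otherwise put \(p_i:=g_i|_V/e(i)\) for \(i\in I_+\), so that \(\|p_i\|_V\le\kappa\). The differences \(p_i-p_j\) form a tame family indexed by \(I_+\times I_+\). Corollary 2.4 gives \(w_1,\dots,w_k\in V\) and \(\kappa'\) such that
\[
\|p_i-p_j\|_V\le\kappa'|\sigma(i)-\sigma(j)|,\qquad\sigma(i):=(p_i(w_1),\dots,p_i(w_k)). \tag{3.6}
\]

The map \(\sigma\) is definable and bounded. Hence \(J:=\overline{\sigma(I_+)}\) is compact and definable, and (O3) gives the dimension estimates. By (3.6), the rule \(\sigma(i)\mapsto p_i\) is well defined and Lipschitz. It therefore extends to a Lipschitz map \(s\mapsto h_s\) from \(J\) into \(\mathcal P_m(V)\).

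Convexity and the identity \(h_s(\bar x)=-1\) pass to limits. For fixed \(x\in V\), the graph of \(s\mapsto h_s(x)\) is the closure of \(\{(\sigma(i),p_i(x)):i\in I_+\}\), so it is definable.

(iii) By (i), the constraints with \(i\notin I_+\) vanish on \(V\). The others are positive multiples of the functions \(h_{\sigma(i)}\), and \(\sigma(I_+)\) is dense in \(J\). \(\square\)

We call (3.5) a *normal form* of (1.1). The constraints indexed by \(J\setminus\sigma(I_+)\) are its *limit constraints*. If \(\dim I\le1\), there are only finitely many of them.

**Corollary 3.4.** *For a tame polynomial system, every nonempty face of \(S\) is closed and has nonempty relative interior. Every increasing sequence of faces is eventually constant.*

*Proof.* Let \(W\) be a nonempty face with closed affine hull \(Y\). Corollary 2.4 and Lemma 3.2 give \(\bar x\in W\) interior to \(S\cap Y\) in \(Y\). Any face containing \(\bar x\) contains \(S\cap Y\), so \(W=S\cap Y\).

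The union \(W\) of an increasing sequence of faces is a face. Its point \(\bar x\) lies in one member of the sequence, and that member equals \(W\). \(\square\)

**Remark 3.1.** Many nonpolynomial constraints are covered after linearization. Consider the conditions \(B_tx\in\Omega_t\), \(t\in I\), where

- \(B_t:X\to\mathbb R^n\) is continuous and affine, and \(t\mapsto B_tx\) is definable for each \(x\);
- the sets \(\Omega_t\) are closed and convex, and \(\{(t,y):y\in\Omega_t\}\) is definable.

These conditions are equivalent to the inequalities \(\langle\xi,B_tx\rangle\le\beta\), indexed by the triples \((t,\xi,\beta)\) with \(\langle\xi,\cdot\rangle\le\beta\) on \(\Omega_t\). That is a tame affine system. Matrix inequalities and bounds on the modulus of complex functions are of this form.

The next two examples show that neither tameness nor completeness can be omitted, and that Theorem 3.3 does not extend to all convex functions.

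**Example 3.1.** Let \(X=\ell^2\), \(I=[0,1]\), and \(g_t(x)=\sum_nx_n\psi_n(t)\). Here \(\psi_n\ge0\) is continuous, nonzero, and supported in \((\frac1{n+1},\frac1n)\). Then \(S\) is the nonpositive cone, whose relative interior is empty. The conclusion of Theorem 3.1 fails too, because it would force \(\inf_n|\bar x_n|>0\).

If the \(\psi_n\) are smooth with \(\|\psi_n\|_{C^n}\le2^{-n}\), then every function \(t\mapsto g_t(x)\) is \(C^\infty\). So smoothness cannot replace tameness. If instead the \(\psi_n\) are piecewise linear, the system is tame on the incomplete space of finitely supported sequences, and both conclusions fail there.

**Example 3.2.** Let \(Z\subseteq X\) be any nonempty closed convex set. The functions \(g_t(x)=\operatorname{dist}(x,Z)^2-t\), \(0<t\le1\), form a tame convex system with \(S=Z\).

## 4. Affine systems with an arbitrary index-set

In this section \(I\) is any set, and \(m=1\). Let \(g\) be continuous and affine on a closed affine subspace \(Y\), with linear part \(a\in(Y-Y)^*\). For any \(y_0\in Y\),
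\[
\|a\|\le(3+2\|y_0\|)\|g\|_Y,\qquad\|g\|_Y\le|g(y_0)|+(1+\|y_0\|)\|a\|. \tag{4.1}
\]
In particular, the affine functions with \(\|g\|_Y\le1\) have a common Lipschitz constant on \(Y\).

We say that (1.1) *contains an orthant* if there are \(i_n\in I\) and \(z,v_k\in X\) with
\[
g_{i_n}(z)=0,\qquad g_{i_n}(z+v_k)=\delta_{nk}\qquad(n,k\in\mathbb N). \tag{4.2}
\]
The system in [17, Example 3.2] contains an orthant.

**Theorem 4.1.** *For a system of continuous affine inequalities on a Banach space, the following statements are equivalent.*

(i) *The sets \(\{i:g_i(x)>0\}\), \(x\in X\), shatter no infinite subset of \(I\).*

(ii) *The system contains no orthant.*

(iii) *Every closed affine subspace \(Y\) has a nonempty finite subset \(F\) with \(\|g_i\|_Y\le\kappa\max_F|g_i|\) for some \(\kappa>0\) and all \(i\).*

(iv) *Let \(I'\subseteq I\), let \(C'\) be closed and convex, and suppose that \(K':=\{x\in C':g_i(x)\le0,\ i\in I'\}\) is nonempty, with closed affine hull \(V'\). Then there are \(\bar x\in K'\) and \(\kappa>0\) with \(\|g_i\|_{V'}\le\kappa|g_i(\bar x)|\) for all \(i\in I'\).*

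(v) *Whenever \(C'\) in (iv) is a closed affine subspace, the nonempty set \(K'\) has nonempty relative interior.*

*Proof.* (i)\(\Rightarrow\)(ii). Suppose that (4.2) holds, and let \(T\subseteq\mathbb N\). The point \(z+\sum_{k\in T}2^{-k}v_k/\|v_k\|\) violates the constraint \(i_n\) exactly when \(n\in T\).

(ii)\(\Rightarrow\)(iii). We use a biorthogonal selection of the kind familiar from [15]. Suppose that (iii) fails on \(Y\), and let \(a_i\) be the linear part of \(g_i|_Y\). By (4.1), for each nonempty finite \(F\subseteq Y\) and each \(\varepsilon>0\), some \(i\) satisfies
\[
\max_F|g_i|<\varepsilon\|a_i\|. \tag{4.3}
\]
Positive rescaling does not affect the existence of an orthant. We may therefore assume that \(\|a_i\|=1\) whenever \(a_i\ne0\).

Start with any \(z^0\in Y\). Suppose that we have \(i_1,\dots,i_n\), a point \(z^n\in Y\), and vectors \(v^n_1,\dots,v^n_n\in Y-Y\) with
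\[
g_{i_j}(z^n)=0,\qquad a_{i_j}(v_k^n)=\delta_{jk}\qquad(j,k\le n). \tag{4.4}
\]
Put \(M=2(1+\sum_k\|v^n_k\|)\), and take \(\eta>0\) with \(n\eta\le\frac14\) and \(M\eta\le2^{-n}\). By (4.3), there is \(i=i_{n+1}\) with \(\|a_i\|=1\), \(|g_i(z^n)|\le\eta\), and \(|a_i(v^n_k)|\le\eta\) for \(k\le n\).

Choose a unit vector \(u\in Y-Y\) with \(a_i(u)\ge\frac34\), and let \(u'=u-\sum_ka_{i_k}(u)v^n_k\). Then \(a_i(u')\ge\frac12\) and \(\|u'\|\le M/2\). So \(v=u'/a_i(u')\) satisfies
\[
\|v\|\le M,\qquad a_i(v)=1,\qquad a_{i_j}(v)=0\quad(j\le n).
\]
Set
\[
z^{n+1}=z^n-g_i(z^n)v,\qquad v_k^{n+1}=v_k^n-a_i(v_k^n)v\quad(k\le n),\qquad v_{n+1}^{n+1}=v.
\]
Then (4.4) holds at stage \(n+1\), and each earlier vector has moved by at most \(2^{-n}\). The limits \(z=\lim_nz^n\) and \(v_k=\lim_nv^n_k\) satisfy (4.2).

(iii)\(\Rightarrow\)(iv). Apply (iii) on \(V'\). By (4.1), the points of \(F\) can be moved into the dense set \(\operatorname{aff}K'\) at the cost of doubling \(\kappa\). Now apply Lemma 3.2 to the subsystem \(I'\).

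(iv)\(\Rightarrow\)(v). This follows from the last assertion of Lemma 3.2, since \(V'\subseteq C'\).

(v)\(\Rightarrow\)(ii). Given (4.2), take \(I'=\{i_n\}\) and \(C'=z+\overline{\operatorname{span}}\{v_k\}\). The set \(K'\) contains \(z\) and every \(z-v_k\), so \(V'=C'\). The points \(z+v\), with \(v\) a finite combination of the \(v_k\), are dense in \(C'\). None of them is interior to \(K'\), because \(z+v+\varepsilon v_n\notin K'\) for large \(n\) and all \(\varepsilon>0\). Thus (v) fails.

(iii)\(\Rightarrow\)(i). Suppose that a sequence of distinct indices is shattered, and denote the corresponding functions by \(g_n\). For an infinite set \(N\subseteq\mathbb N\), let \(O(N)\) consist of those \(x\) for which both \(g_n(x)>0\) and \(g_n(x)\le0\) occur for infinitely many \(n\in N\). This set is nonempty. Let \(Y(N)\) be its closed affine hull, and put
\[
\rho(N):=\sum_{n=1}^\infty2^{-n}\frac{\|g_n\|_{Y(N)}}{\|g_n\|_X}.
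\]
If \(N'\setminus N\) is finite, then \(O(N')\subseteq O(N)\), and so \(\rho(N')\le\rho(N)\).

Choose infinite sets \(N_1\supseteq N_2\supseteq\cdots\) with
\[
\rho(N_{k+1})\le\inf\{\rho(N'):N'\subseteq N_k\text{ infinite}\}+\frac1k .
\]
Then choose an infinite \(N\) such that every \(N\setminus N_k\) is finite. For infinite \(N'\subseteq N\) and every \(k\),
\[
\rho(N')=\rho(N'\cap N_k)\ge\rho(N_{k+1})-\frac1k\ge\rho(N)-\frac1k .
\]
Hence \(\rho(N')=\rho(N)\). With \(Y=Y(N)\), this means that
\[
\|g_n\|_{Y(N')}=\|g_n\|_Y\qquad\text{for all } n\text{ and all infinite } N'\subseteq N. \tag{4.5}
\]

By shattering, \(\|g_n\|_Y>0\). Put \(\gamma_n=g_n/\|g_n\|_Y\). Choose two points of \(O(N)\) that violate complementary sets of the constraints \(g_n\). Each \(\gamma_n\) vanishes somewhere on the segment joining them. Compactness of the segment and (4.1) give \(y\in Y\) and an infinite \(N'\subseteq N\) along which \(\gamma_n(y)\to0\).

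Let \(\mathcal U\) be a free ultrafilter containing \(N'\), and let \(\varphi=\lim_{\mathcal U}\gamma_n\) pointwise on \(Y\). Then \(\varphi\) is continuous and affine, and \(\varphi(y)=0\). By (iii) on \(Y\), there is \(w\in Y\) with \(\varphi(w)\ne0\). By (iii) on the hyperplane \(Z=\{x\in Y:\varphi(x)=0\}\), we have \(\lim_{\mathcal U}\|\gamma_n\|_Z=0\).

Hence there is an infinite \(N''\subseteq N'\) along which \(\|\gamma_n\|_Z\to0\) and \(\gamma_n(w)\to\varphi(w)\). Since \(Y=\operatorname{aff}(Z\cup\{w\})\), the functions \(\gamma_n\) converge pointwise on \(Y\) to \(\varphi\) along \(N''\). Therefore \(O(N'')\subseteq Z\), and (4.5) gives
\[
1=\|\gamma_n\|_{Y(N'')}\le\|\gamma_n\|_Z\to0\qquad(n\in N''),
\]
a contradiction. \(\square\)

## 5. Optimality conditions, the BCQ, and error bounds

In this section (1.1) is a tame polynomial system with \(K\neq\emptyset\). Fix a normal form and put \(E:=V-\bar x\). For \(x\in K\), let
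\[
J(x):=\{s\in J:h_s(x)=0\},\qquad\Gamma(x):=\{h_s'(x):s\in J(x)\}\subseteq E^*.
\]
By (2.5) and (3.4), \(\Gamma(x)\) is compact in norm.

**Theorem 5.1.** *Let \(f\) be continuous and convex on \(X\). A point \(x\in K\) minimizes \(f\) on \(K\) if and only if there are \(y^*\in\partial f(x)\) and a finite nonnegative Borel measure \(\mu\) on \(J(x)\) such that*
\[
\langle y^*,y-x\rangle+\int\langle h_s'(x),y-x\rangle\,d\mu(s)\ge0\qquad\text{for all } y\in C\cap V. \tag{5.1}
\]
*The measure can be chosen with mass at most \(f(\bar x)-f(x)\). If \(\Gamma(x)\) spans a space of dimension \(r<\infty\), there is also a choice of \(\mu\) supported on at most \(r\) points.*

*Proof.* For \(y\in K\) and \(s\in J(x)\), we have \(\langle h'_s(x),y-x\rangle\le h_s(y)\le0\). Hence (5.1) implies optimality.

Conversely, let \(x\) be optimal. Some \(y^*\in\partial f(x)\) satisfies \(\langle y^*,y-x\rangle\ge0\) on \(K\). We may assume that \(J\neq\emptyset\). The map \(y\mapsto(h_s(y))_{s\in J}\) is convex from \(C\cap V\) into the space of continuous functions on \(J\). It sends \(\bar x\) to the constant \(-1\), an interior point of the nonpositive cone. The multiplier theorem under the Slater condition [20, section 8.3] therefore gives a finite measure \(\mu\ge0\) on \(J\) with
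\[
\langle y^*,y-x\rangle+\int h_s(y)\,d\mu(s)\ge0\qquad(y\in C\cap V).
\]

Taking \(y=x\) shows that \(\mu\) is carried by \(J(x)\). Taking \(y=\bar x\) gives the bound on its mass. To obtain (5.1), replace \(y\) by \(x+\tau(y-x)\), divide by \(\tau\), and let \(\tau\downarrow0\).

If \(r<\infty\), the convex hull of \(\Gamma(x)\) is compact, so \(\int h'_s(x)\,d\mu\) lies in the convex cone generated by \(\Gamma(x)\). Carathéodory's theorem completes the proof. \(\square\)

In particular, finitely many multipliers suffice when \(\dim I\le1\) and \(I(x)\) is finite, because \(J(x)\) is then finite. The next lemma shows that some finite dimensionality is unavoidable for the BCQ.

**Lemma 5.2.** *If the convex cone generated by a tame family of continuous linear functionals on a Banach space is norm closed, then it is finite dimensional.*

*Proof.* Let \(P\) be the cone, let the index-set lie in \(\mathbb R^d\), and let \(P_k\) be the set of nonnegative combinations of \(k\) members of the family. By Baire's theorem, some \(\overline{P_k}\) contains a neighborhood in \(P\) of a point \(p\in P\).

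Let \(p_1,\dots,p_N\in P\) be linearly independent. There is a map \(\pi\) into \(\mathbb R^N\), given by evaluation at \(N\) vectors, that sends them to a basis. For small \(\varepsilon>0\), the set \(p+\sum_j[0,\varepsilon]p_j\) lies in \(\overline{P_k}\). Hence \(\overline{\pi(P_k)}\) has interior points. But \(\pi(P_k)\) is definable and has dimension at most \(k(d+1)\). By (O3), \(N\le k(d+1)\). \(\square\)

**Theorem 5.3.** *Let \(C=X\) and \(x\in S\).*

(i) *The normal form, as a system on \(V\), satisfies the BCQ at \(x\) if and only if \(\Gamma(x)\) spans a finite dimensional space.*

(ii) *The system (1.1) satisfies the BCQ at \(x\) if and only if the following three conditions hold:*

- (a) *\(N'(x)\) is finite dimensional;*
- (b) *\(N'(x)\) contains the annihilator \(E^\perp\);*
- (c) *the gradient at \(x\) of each limit constraint active at \(x\) is the restriction to \(E\) of an element of \(N'(x)\).*

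*Proof.* (i) Normal cones are closed, so necessity follows from Lemma 5.2. For sufficiency, extend a given normal functional from \(E\) to \(x^*\in X^*\), and apply Theorem 5.1 to \(f=-x^*\). Since \(C\cap V=V\), inequality (5.1) is an identity on \(E\).

(ii) Suppose that \(N'(x)=N_S(x)\). Then (a) follows from Lemma 5.2. Conditions (b) and (c) hold because \(N_S(x)\) contains \(E^\perp\) and every continuous linear extension of an element of \(\Gamma(x)\).

Conversely, assume (a)–(c). By (c) and (3.4), \(\Gamma(x)\subseteq N'(x)|_E\). By (a) and part (i), every \(x^*\in N_S(x)\) then agrees on \(E\) with an element of \(N'(x)\). The difference lies in \(E^\perp\subseteq N'(x)\), so \(x^*\in N'(x)\). \(\square\)

**Remark 5.1.** Finite affine systems always satisfy the BCQ. Thus part (ii) answers the question of Li and Ng on finite subsystems for tame affine systems with \(C=X\). Each of the three conditions can fail alone at \(x=0\):

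- (a) fails for \(\sum_{k\ge0}x_kt^k\le0\), \(t\in[0,\frac12]\), on \(\ell^1\).
- (b) fails for \(tx-t^2\le0\), \(t\in[-1,1]\), on \(\mathbb R\).
- (c) fails for \(x_1+tx_2\le0\), \(t\in(0,1]\), on \(\mathbb R^2\). This is a continuous version of the system in [17, Example 6.1], and its limit constraint is \(x_1\le0\).

The normal form also determines when the residual controls the distance to \(S\).

**Theorem 5.4.** *Let \(C=X\), and suppose that the \(g_i\) are affine with uniformly bounded linear parts \(a_i\). The following statements are equivalent.*

(i) *\(E\) has finite codimension in \(X\).*

(ii) *For each \(R>0\) there is a function \(\psi\), defined for small \(r>0\) and with \(\psi(r)\to0\) as \(r\downarrow0\), such that*
\[
\|x\|\le R,\quad\sup_ig_i(x)\le r\quad\Longrightarrow\quad\operatorname{dist}(x,S)\le\psi(r).
\]

*In that case \(\psi\) can be taken definable. If the structure is polynomially bounded, it can be taken of the form \(cr^\alpha\) with \(\alpha>0\).*

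*Proof.* (i)\(\Rightarrow\)(ii). Write \(X=E\oplus Z\), and give \(Z\) a Euclidean norm \(|\cdot|\). A point \(x\) as in (ii) has the form \(y+z\) with \(y\in V\), \(z\in Z\), and \(\|y\|,|z|\le R'\), where \(R'\) does not depend on \(x\) or \(r\).

With \(\lambda=\kappa(1+R')\), Theorem 3.3(i) gives \(a_i(z)-\lambda e(i)\le r\) for all \(i\). Let \(\psi_1(r)\) be the largest value of \(|z|\le R'\) compatible with these inequalities. The function \(\psi_1\) is definable. For \(r=0\) the inequalities give \(\bar x+z/\lambda\in S\), and hence \(z=0\). By compactness, \(\psi_1(r)\to0\).

It remains to estimate \(\operatorname{dist}(y,S)\), and we may assume that \(J\ne\emptyset\). For a constant \(c\), we have \(g_i(y)\le r':=r+c\psi_1(r)\) for all \(i\). For small \(\eta>0\), put
\[
\delta(\eta):=\sup_{s\in J}\operatorname{dist}\bigl(s,\sigma(\{i:e(i)\ge\eta\})\bigr).
\]
This function is definable. It tends to \(0\) with \(\eta\), because \(\sigma(I_+)\) is dense in the compact set \(J\). Taking \(\eta=\sqrt{r'}\) and using (3.4), we obtain
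\[
h_s(y)\le\lambda':=\sqrt{r'}+\kappa'(1+R')\,\delta(\sqrt{r'})\qquad(s\in J).
\]
By (3.1), \(\operatorname{dist}(y,S)\le\lambda'(R'+\|\bar x\|)\). This gives a definable \(\psi\). In a polynomially bounded structure, a definable function that tends to \(0\) is \(O(r^\alpha)\) for some \(\alpha>0\) [7].

(ii)\(\Rightarrow\)(i). Corollary 2.4, applied to the differences \(a_i-a_j\), shows that the bounded set \(\{a_i\}\) is totally bounded. Suppose that \(X/E\) is infinite dimensional. Then there is a bounded sequence \((u_n)\) with \(\operatorname{dist}(u_n-u_k,E)\ge1\) for \(n\ne k\). After passing to a subsequence, \(\sup_i|a_i(u_n-u_{n+1})|\to0\). The points \(\bar x+u_n-u_{n+1}\) contradict (ii). \(\square\)

## 6. Restricted range approximation in \(L^p\) spaces

Li and Ng [17, Theorem 5.4] characterized best restricted range approximations from a finite dimensional space, on a compact set, under conditions that force \(l<u\). For tame data and \(1<p<\infty\), a characterization holds without these three restrictions, provided that limits of point evaluations and measures are admitted.

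Let \(A\subseteq\mathbb R^d\) be definable, and let \(L\) be a Banach space of definable functions on \(A\) with continuous point evaluations. Let \(l\le u\) be definable real functions on \(A\), and assume that
\[
S=\{x\in L:l\le x\le u\text{ on }A\}\ne\emptyset.
\]
Given a bounded linear map \(\Phi:L\to L^p(T,\tau)\) and \(z\in L^p(T,\tau)\), consider the problem
\[
\text{minimize }\ \|z-\Phi x\|_p\quad\text{over } x\in S. \tag{6.1}
\]

**Theorem 6.1.** *There is \(\bar x\in S\), independent of \(p\), \(\Phi\), and \(z\), with the following properties.*

(i) *The space*
\[
E=\{v\in L:|v|\le\lambda\min(u-\bar x,\ \bar x-l)\text{ on }A\text{ for some }\lambda\ge0\}
\]
*is closed, and \(S-\bar x\) is a neighborhood of \(0\) in \(E\).*

(ii) *The functionals*
\[
v\mapsto\frac{v(t)}{u(t)-\bar x(t)},\qquad v\mapsto\frac{-v(t)}{\bar x(t)-l(t)}, \tag{6.2}
\]
*taken over those \(t\) for which the denominator is positive, have norm compact closure \(\Lambda\) in \(E^*\).*

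(iii) *For \(1<p<\infty\), a point \(x_0\in S\) solves (6.1) if and only if there is a finite nonnegative Borel measure \(\mu\) on \(\{\xi\in\Lambda:\langle\xi,x_0-\bar x\rangle=1\}\) such that*
\[
\int_T|z-\Phi x_0|^{p-1}\operatorname{sgn}(z-\Phi x_0)\,\Phi v\,d\tau=\int\langle\xi,v\rangle\,d\mu(\xi)\qquad(v\in E).
\]

*If \(\dim A\le1\), all but finitely many elements of \(\Lambda\) have the form (6.2). If, in addition, \(x_0\) meets the bounds at only finitely many points, then \(\mu\) has finite support.*

*Proof.* Apply Theorem 3.3 with \(C=X=L\) to the inequalities \(x(t)-u(t)\le0\) and \(l(t)-x(t)\le0\), indexed by \(A\times\{0,1\}\). By (3.3), \(\bar x+v\in V\) exactly when \(v\le\lambda(u-\bar x)\) and \(-v\le\lambda(\bar x-l)\) for some \(\lambda\ge0\). Since \(V-\bar x\) is symmetric, it is the space \(E\) in (i). This proves (i).

Each \(h_s\) has the form \(h_s(\bar x+v)=\langle\xi_s,v\rangle-1\), and the functionals \(\xi_{\sigma(i)}\) are those in (6.2). Hence \(\Lambda=\{\xi_s:s\in J\}\), which gives (ii).

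Part (iii) is Theorem 5.1 for \(f(x)=\frac1p\|z-\Phi x\|_p^p\). The final statements follow from the dimension estimate in Theorem 3.3(ii). \(\square\)

**Example 6.1.** In Example 2.1(c), take \(\omega_1=0\), \(l=0\), and \(u(t)=1/t\) on \([1,\infty)\). The set \(S\) has empty interior in \(\ell^1\), although \(l<u\) everywhere. For small \(\varepsilon>0\), the point \(\bar x(t)=\varepsilon e^{-\omega_2t}\) satisfies (1.3), and \(E=\{v:v_1=0\}\).

As \(t\to\infty\), the functionals (6.2) tend to \(0\) and to \(v\mapsto-v_2/\varepsilon\). So, besides the contact points, the optimality condition on \(E\) involves at most one further multiplier. It is attached to the coefficient of the slowest decaying exponential.
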